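# How Many Workers does Local SGD Need to Generalize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local SGD, in which $K$ workers train separately and average their parameters every $H$ steps, often reaches a lower test error than SGD. Gu et al. (2023) showed that it drifts faster along the manifold of minimizers, and left open whether this has any provable effect on test error. We study this question in their small learning rate regime, for analytic models trained on a fixed, noiselessly labeled dataset. The gradient noise may be isotropic or, more generally, nondegenerate along the manifold and aligned with the Hessian. We obtain (i) the equilibrium distribution of Local SGD, (ii) a critical number of workers, below which no batch size, synchronization period or training time makes the test loss vanish, and (iii) the resulting trade-off between workers and samples. A two-layer diagonal network recovers an $s$-sparse teacher in $\mathbb R^d$ from $s<n\le d-2$ samples if and only if $n\ge s+2(d-s)/(K+1)$. A similar exact law holds for matrix sensing. Deep nonlinear networks of width $m$ recover any nonconstant narrow teacher from a number of samples independent of $m$, and $\Theta(m)$ workers are necessary and sufficient.

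## 1 Introduction

Local SGD was introduced to save communication. In each round, $K$ workers copy the global iterate $\bar\theta$, take $H$ independent SGD steps on a shared training loss $\mathcal L$, and average the results:
$$\theta_{k,0}=\bar\theta,\qquad \theta_{k,t+1}=\theta_{k,t}-\eta\big(\nabla\mathcal L(\theta_{k,t})+\xi_{k,t}\big),\qquad \bar\theta'=\frac1K\sum_{k=1}^K\theta_{k,H}. \tag{1}$$
Here $\xi_{k,t}$ is the noise of a local batch of size $B_{\rm loc}$. The global batch size is $B=KB_{\rm loc}$. Ordinary SGD, on one machine or in parallel, is the case $K=1$ with an arbitrary batch size.

Lin et al. (2020) found that switching to Local SGD late in training improves test accuracy. To explain this, Gu et al. (2023) derived a *Slow SDE* that describes (1) near a manifold of minimizers for $O(\eta^{-2})$ steps. Local steps enlarge its drift and leave its diffusion unchanged. They hypothesized that this improves test accuracy, and named the absence of a proof as the main limitation of their work.

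We ask a sharper question: *on a given training set, for exactly which $K$ does Local SGD generalize?*

**Our Contributions.**

1. In Section 3.2 we find the equilibrium of Local SGD. SGD samples a random interpolant. Up to a bounded factor, each additional worker multiplies the density by $\det(I+\eta H\nabla^2\mathcal L)^{-1/2}$.
2. We show that this equilibrium has a phase transition at a critical number of workers $K^*$, given by the divergence of one integral. Below $K^*$ the test loss does not vanish. For analytic parameterizations of linear predictors, it vanishes for every $K\ge K^*$.
3. In Section 4.1 we compute the transition exactly for diagonal networks of every depth and for matrix sensing. Two workers already learn from fewer samples than SGD, although both methods reach zero training loss.
4. In Section 4.2 we treat fully connected networks of any depth, with activations such as tanh, GELU and Swish. The number of samples can be independent of the width, provided that the number of workers is proportional to it. A smaller order of workers does not suffice.

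## 2 When does Local SGD Recover the Teacher?

### 2.1 The Learning Problem

The inputs $x_1,\dots,x_n$ are drawn independently from a compactly supported distribution with a density on $\mathbb R^d$. The labels are $y_i=f^*(x_i)$. The teacher $f^*$ and the student $f(w;x)$ are real analytic. "Almost surely" refers to the training set, which is drawn once.

Like Gu et al. (2023), we need a compact set of minimizers. We impose $|w|\le\rho$ smoothly by adding slack coordinates $z\in\mathbb R^2$. For $\theta=(w,z)\in\mathbb R^D$, let
$$F_0=\tfrac12(|\theta|^2-\rho^2),\qquad F_i=f(w;x_i)-y_i\quad(1\le i\le n),\qquad \mathcal L=\tfrac12|F|^2 .$$
The set $Z=F^{-1}(0)$ is compact and projects onto the interpolants of norm at most $\rho$. The test loss is $\mathcal R(\theta)=\mathbb E_x(f(w;x)-f^*(x))^2$. It vanishes exactly when $f(w;\cdot)\equiv f^*$.

**Assumption 2.1.** The noise $\xi$ at $\theta$ is the mean of $B_{\rm loc}$ independent copies of a centered vector. This vector is uniformly bounded for bounded $\theta$ and has a continuous covariance $\Sigma(\theta)$. On $Z$ we have $\Sigma=S(\nabla^2\mathcal L)$ for a smooth scalar function $S$ with $S(0)>0$.

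Minibatch noise vanishes on $Z$, so motion along $Z$ needs another source of noise. Adding isotropic noise of any variance $\sigma_0^2>0$ to minibatch gradients gives $S\equiv\sigma_0^2$. Also adding label noise to the $n+1$ equations gives $S(\lambda)=\sigma_0^2+\sigma_1^2\lambda$. Pure label noise is excluded. In that case Gu et al. (2023) showed that the Slow SDE for large $\eta H$ is a time change of the one for SGD.

### 2.2 Recovery and Failure

Call a point of $Z$ *regular* if $\partial F$ has rank $n+1$ there. We start (1) at a regular point $\zeta_0$, which represents a pre-trained model that may have overfitted badly. Let $\theta(\eta,\alpha,T)$ be the global iterate after $\lfloor T/(H\eta^2)\rfloor$ rounds with $H=\lceil\alpha/\eta\rceil$.

**Definition 2.1.** Local SGD with $K$ workers *recovers the teacher* if, for every $\epsilon>0$ and $B_{\rm loc}$,
$$\lim_{\alpha\to\infty}\limsup_{T\to\infty}\limsup_{\eta\to0}\ \mathbb P\big(\mathcal R(\theta(\eta,\alpha,T))\ge\epsilon\big)=0 .$$
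It *fails* if
$$\lim_{\epsilon\to0}\ \sup_{\alpha,T,B_{\rm loc}}\ \limsup_{\eta\to0}\ \mathbb P\big(\mathcal R(\theta(\eta,\alpha,T))\le\epsilon\big)=0 .$$

Under recovery, a diagonal argument gives choices of $H$ and of the training time for which the last iterate has test loss tending to zero in probability as $\eta\to0$. Failure holds uniformly over all tunings of $\alpha$, $T$ and the batch size.

## 3 Theoretical Analysis of Local SGD: The Equilibrium

**Notations.** Let $G=\partial F\,\partial F^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_{n+1}$, and let $J=\sqrt{\det G}$. At regular points the $\lambda_i$ are the nonzero eigenvalues of $\nabla^2\mathcal L$. Let $\Gamma$ be the connected component of $\zeta_0$ in the set of regular points. It is an analytic manifold, and $G$ is singular on $\bar\Gamma\setminus\Gamma$. The measure
$$d\nu=J^{-1}\,d\mathrm{vol}_\Gamma$$
is Lebesgue measure conditioned on $F=0$, in the sense that $d\theta=dF\,d\nu$. We write $\asymp$ for equality up to bounded positive factors. Finally, $\psi(x)=(e^{-x}-1+x)/x$ and $\psi(0)=0$.

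### 3.1 Difficulty of Reading the Test Loss from the Slow SDE

The analysis of Gu et al. (2023) assumes a compact manifold on which the Hessian has constant rank. On such a manifold our results show that *no* finite $K$ recovers the teacher. Recovery takes place at $\bar\Gamma\setminus\Gamma$, where the rank drops and the Slow SDE is undefined. We must therefore follow the process as it concentrates near these points. The next condition ensures that it never hits them. We verify it for every model in Section 4.

**Assumption 3.1.** $\int_\Gamma\lambda_{n+1}^{-1}\,d\nu<\infty$.

### 3.2 The Equilibrium and the Critical Number of Workers

Define a potential on $\Gamma$, up to an additive constant, by
$$U=\sum_{i=1}^{n+1}\kappa(\lambda_i),\qquad \kappa'(\lambda)=\frac{S(\lambda)}{S(0)}\cdot\frac{1+(K-1)\psi(2\alpha\lambda)}{2\lambda}.$$

**Theorem 3.1 (Equilibrium).** Let Assumptions 2.1 and 3.1 hold. The diffusion $\zeta(t)$ started at $\zeta_0$ with generator
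$$\mathcal A=\frac{S(0)}{2B}\big(\Delta_\Gamma-\nabla U\cdot\nabla\big)$$
stays in $\Gamma$ for all time. As $\eta\to0$, $\theta(\eta,\alpha,T)$ converges in law to $\zeta(T)$. As $T\to\infty$, the law of $\zeta(T)$ converges in total variation to $\mu_{K,\alpha}\propto e^{-U}d\mathrm{vol}$. Moreover,
$$\frac{d\mu_{K,\alpha}}{d\nu}\asymp\frac{\det(I+\alpha G)^{-(K-1)/2}}{\int_\Gamma\det(I+\alpha G)^{-(K-1)/2}\,d\nu}, \tag{2}$$
with constants independent of $\alpha$.

**Definition 3.1 (Critical number of workers).** Let $\mathcal I(K)=\int_\Gamma J^{-K}d\mathrm{vol}$. Define $K^*$ as the least positive integer with $\mathcal I(K)=\infty$, or as $\infty$ if there is none.

Since $G$ is bounded, $\mathcal I(K)=\infty$ for all $K\ge K^*$, and Assumption 3.1 gives $K^*\ge2$.

**Theorem 3.2 (Phase transition).** Let Assumptions 2.1 and 3.1 hold, and let $\mathcal R(\zeta_0)>0$.

(a) If $K<K^*$, Local SGD fails. In particular, SGD fails. For every $K$, the same conclusion holds when $\alpha$ is restricted to a bounded range.

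(b) If $K\ge K^*$, every neighborhood of $\bar\Gamma\setminus\Gamma$ has $\mu_{K,\alpha}$-probability tending to one as $\alpha\to\infty$.

(c) If $\bar\Gamma\ne\Gamma$, then $K^*\le D-n$. Otherwise $K^*=\infty$.

(d) Suppose that $f(w;x)=\langle\beta(w),x\rangle$ for an analytic map $\beta$, and $f^*(x)=\langle\beta^*,x\rangle$. Then, almost surely, Local SGD recovers the teacher if and only if $K\ge K^*$.

The models in (d) include deep linear networks, linear convolutional networks, and matrix and tensor factorizations of any depth.

**Technical Contribution.** The generator $\mathcal A$ is the Slow SDE of Gu et al. (2023) for our noise. Its case $K=1$ with isotropic noise is due to Li et al. (2022). We extend the approximation to manifolds with singular boundary and use reversibility to identify its long-time law. Generalization then becomes a question about the integrability of $J^{-K}$. Sard's theorem links the singularities of this function to the teacher.

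### 3.3 Interpretation of the Equilibrium

For isotropic noise, $\mu_{1,\alpha}\propto\nu$. So SGD samples the posterior of a uniform prior on the ball, restricted to $\Gamma$. Its learning rate and batch size only set the speed.

By (2), each further worker charges a factor of about $(\alpha\lambda)^{-1/2}$ for every Hessian eigenvalue $\lambda\gg1/\alpha$. Near a compact representation of the teacher there are few such eigenvalues, but there is also little volume. The critical number $K^*$ is the point at which the first effect outweighs the second.

Theorem 3.2(a) also shows that exact recovery needs $\eta H\to\infty$. This agrees with the observation of Gu et al. (2023) that the best value of $\eta H$ grows as $\eta$ decreases.

## 4 The Effect of the Number of Workers on Sample Complexity

Assumption 2.1 is in force throughout this section. Assumption 3.1 is proved in each case.

### 4.1 Exact Thresholds

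A diagonal network of depth $L\ge2$ has $\beta(w)=u_1\odot\dots\odot u_L\in\mathbb R^d$. The least squared norm of a representation of $\beta$ is $N(\beta)=L\sum_j|\beta_j|^{2/L}$.

**Theorem 4.1 (Sparse recovery).** Let $\beta^*$ have $s$ nonzero entries, with $s<n\le d-2$. Almost surely the following holds. Start at any $\zeta_0\in Z$ with nonzero weights and $z\neq0$, and suppose that $N<\rho^2$ on the segment from its predictor to $\beta^*$. Then Local SGD recovers the teacher if
$$n\ \ge\ s+\frac{L(d-s)}{1+(L-1)K},$$
and fails otherwise.

For $L=2$, SGD fails even with $d-2$ samples. Two workers need $(2d+s)/3$ samples and three need $(d+s)/2$. With $2d$ workers, $s+1$ samples suffice.

In matrix sensing, the inputs are symmetric $p\times p$ matrices $A$, so $d=p(p+1)/2$. The student is $\langle WW^\top,A\rangle$ with $W\in\mathbb R^{p\times m}$ and $m>p$.

**Theorem 4.2 (Matrix sensing).** Let the teacher $M^*\succeq0$ have rank $r$ and trace less than $\rho^2$. Put $s=pr-r(r-1)/2$ and let $s<n\le d-2$. Almost surely, from any $\zeta_0\in Z$ with $\operatorname{rank}W=p$ and $z\ne0$, Local SGD recovers the teacher if
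$$n\ \ge\ s+\frac{(p-r)(m-r)}{1+K},$$
and fails otherwise.

The two laws have the same form. The teacher's $s$ degrees of freedom each cost one sample. The cost of the redundant parameters is inversely proportional to an affine function of $K$.

### 4.2 Deep Nonlinear Networks

Let $\sigma$ be real analytic and not a polynomial, with $\sigma(0)=0$. A network with $L\ge1$ hidden layers of width $m$ computes
$$h^0=x,\qquad h^\ell=\sigma(W^\ell h^{\ell-1}+b^\ell),\qquad f=\gamma\,a^\top h^L .$$
Here $\gamma>0$ is a fixed output scale. All of $w=(\omega,a)$ is trained, where $\omega$ collects the hidden weights and biases. The number of parameters is $P(m)=(L-1)m(m+1)+(d+2)m$.

The teacher is any nonconstant network $(\omega^*,a^*)$ of the same depth, with width $m^*$ and scale $1$. Put $s=P(m^*)$.

**Theorem 4.3 (Deep networks).** Fix $\rho>|\omega^*|$ and $n\ge P(s+2)+s+2$, a bound of order $O(Ls^2)$. There are deterministic constants $m_0,c,C>0$ such that almost surely the following holds for every $m\ge m_0$.

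Let $(\omega_0,a_0)$ be any network of scale $1$ that fits the training set and differs from $f^*$. Assume that $|\omega_0|<\rho$ and that its last-layer training features have rank $n$. Start at a point $\zeta_0=(\omega_0,a_0/\gamma,z_0)\in Z$. For all sufficiently large $\gamma$:

(a) Local SGD with $K\ge Cm$ workers recovers the teacher.

(b) Local SGD with $K\le cm$ workers fails. This includes SGD.

In addition, for isotropic noise, the test loss of SGD at equilibrium tends to infinity in probability as $\gamma\to\infty$.

The sample size does not depend on the student's width, and the starting point need not be near the teacher. In (a), a large $\gamma$ only ensures that the norm constraint does not separate the starting point from the teacher.

## 5 Discussion

**Connection to the drift and diffusion hypotheses.** Gu et al. (2023) hypothesized that a larger drift or a smaller diffusion improves test accuracy. Increasing $K$ raises the ratio of the two. Theorems 4.1 to 4.3 prove an equilibrium form of this principle for the square loss, and show that the improvement can be abrupt. They do not give monotonicity at every finite time.

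**What is not covered.** We take $\eta\to0$ first, so our lower bounds do not concern large learning rates. We give no bound on the time $T$ needed to reach equilibrium. The results therefore concern sample complexity, and do not claim computational efficiency. Noisy labels and noise covariances outside Assumption 2.1 are not treated. For deep nonlinear networks we locate the transition only up to a constant factor.

## 6 Conclusions

We determined where the Slow SDE of Local SGD leads and what this implies for the test loss. The number of workers appears as an exponent in the equilibrium density. Once it is large enough, the equilibrium moves from overfitted interpolants to the teacher, and in two standard models we computed the threshold exactly. The main open question is when this equilibrium is reached in polynomial time.

## Appendix A. Additional Related Works

**Local SGD and averaging.** Woodworth et al. (2020) and Patel et al. (2026) compare the optimization rates of Local SGD and minibatch SGD. Gu et al. (2024) extend the Slow SDE to $H\sim\eta^{-2}$. The idea that coupled replicas favor wide minima goes back at least to Baldassi et al. (2016). Wei et al. (2026) show that averaging Langevin iterates over time lowers the sample complexity of single-index models.

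**Random interpolants.** Buzaglo et al. (2024) prove that random quantized interpolants generalize when the teacher is narrow. Yoshida et al. (2025) prove exact recovery by random analytic interpolants once $n$ exceeds the codimension of the set of teacher representations. Their bound for nonlinear networks grows with the student's width. Our use of a divergent integral is modeled on the zeta function of Watanabe (2009).

**Flatness and rank.** Ding et al. (2024) and Vardhan et al. (2026) prove that flattest interpolants generalize in specific models. Zhang et al. (2024) relate the Jacobian rank of a teacher representation to local recovery, and bound this rank by the size of the narrow network. We use that observation in Appendix F.4. Log-determinant penalties are known to promote sparsity (Wipf and Rao, 2004). Chen et al. (2023) study attraction to subnetworks at which the transverse noise vanishes. Our noise may be nondegenerate everywhere, and the attraction comes from averaging.

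## Appendix B. Proof Outline of Main Theorems

Appendix C shows that the limiting diffusion never leaves $\Gamma$, and then that Local SGD converges to it. Appendix D derives the phase transition from (2) and a transversality lemma. Appendix E computes $\mathcal I(K)$ for the two linear models. Appendix F treats deep networks, where we show that the equilibrium concentrates on interpolants of low Jacobian rank and that these equal the teacher.

## Appendix C. Proof of Theorem 3.1

### C.1 The Limiting Diffusion

The function $\psi(2x)/x-1/(1+x)$ is integrable on $(0,\infty)$. Also, $(S(\lambda)/S(0)-1)/\lambda$ is bounded on bounded intervals, and $0\le\psi\le1$. With a suitable constant of integration, therefore,
$$\kappa(\lambda)=\tfrac12\log\lambda+\tfrac{K-1}2\log(1+\alpha\lambda)+O(1)$$
for bounded $\lambda$, uniformly in $\alpha$. Assumption 3.1 gives $\nu(\Gamma)<\infty$. This proves (2), and shows that $\mu=\mu_{K,\alpha}$ satisfies $\mu\le C_\alpha\nu$.

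**Lemma C.1.** The diffusion never leaves $\Gamma$, and its law converges to $\mu$ in total variation.

*Proof.* Up to a constant, the diffusion killed on leaving $\Gamma$ has Dirichlet form $\int|\nabla g|^2d\mu$, closed from compactly supported functions. If the domain of a Dirichlet form contains functions tending to $1$ almost everywhere with energy tending to $0$, then the form is recurrent and hence conservative (Fukushima et al., 2011, Theorem 1.6.3 and Lemma 1.6.5).

The least singular value $\chi=\sqrt{\lambda_{n+1}}$ of $\partial F$ is Lipschitz and vanishes on $\bar\Gamma\setminus\Gamma$. So $g_\epsilon=\min\{1,(\chi/\epsilon-1)_+\}$ has compact support in $\Gamma$ and tends to $1$. By Assumption 3.1,
$$\int|\nabla g_\epsilon|^2d\mu\le C\epsilon^{-2}\nu(\chi\le2\epsilon)\le4C\int_{\chi\le2\epsilon}\chi^{-2}d\nu\longrightarrow0 .$$
Thus the survival probability is $1$ from almost every starting point. It is continuous in the starting point, so it is $1$ everywhere.

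Let $p_t$ be the symmetric transition density with respect to $\mu$. Then $\int p_1(\zeta_0,\cdot)^2d\mu=p_2(\zeta_0,\zeta_0)<\infty$. Since $\Gamma$ is connected, only constants have zero energy. The spectral theorem gives $p_t(\zeta_0,\cdot)\to1$ in $L^2(\mu)$, and hence in $L^1(\mu)$. ∎

### C.2 One Round of Local SGD

Let $\Phi(\theta)$ be the limit of gradient flow from $\theta$. This map is smooth near $\Gamma$, fixes $\Gamma$, and satisfies $\partial\Phi\,\nabla\mathcal L=0$. On $\Gamma$, its derivative is the orthogonal projection onto the tangent space (Falconer, 1983; Li et al., 2022; Gu et al., 2023).

Fix an open set $O$ with compact closure in $\Gamma$. Since $|\nabla\mathcal L|^2=F^\top GF$, there are a compact neighborhood $\mathcal N\subset\mathbb R^D$ of $\bar O$ and a constant $c_1>0$ with the following properties. Gradient flow from $\theta\in\mathcal N$ contracts $|F|$ by at least $e^{-c_1t}$ in time $t$, and $|\theta-\Phi(\theta)|\le C|F(\theta)|$.

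We modify the problem outside the ball of radius $2\rho$ so that the noise and the derivatives of $\mathcal L$ are bounded. This does not affect the trajectories that we retain. For $g\in C_c^\infty(\Gamma)$, let $u$ be a smooth compactly supported function equal to $g\circ\Phi$ on $\mathcal N$. Put $\delta=\eta^{0.4}$.

**Lemma C.2.** Let $C_1$ be a large constant. Suppose that $\bar\theta\in\mathcal N$, $\zeta=\Phi(\bar\theta)\in O$ and $|F(\bar\theta)|\le C_1\delta$. With probability $1-O(\eta^{10})$, all local iterates are within $O(\delta)$ of $\zeta$, and $|F(\bar\theta')|\le C_1\delta$. Moreover,
$$\mathbb E\,u(\bar\theta')-u(\bar\theta)=H\eta^2\mathcal Ag(\zeta)+o(\eta), \tag{3}$$
uniformly in $\bar\theta$ and in $g$ bounded in $C^3$.

*Proof.* By Azuma's inequality, with probability $1-O(\eta^{10})$ every partial sum satisfies $\eta|\sum_{t'<t}\xi_{k,t'}|\le\delta$. Call such a round good. In a good round, Gronwall's inequality keeps every worker within $C\delta$ of gradient flow from $\bar\theta$, with $C$ independent of $C_1$. Hence
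$$|F(\bar\theta')|\le e^{-c_1\alpha}C_1\delta+C'\delta\le C_1\delta .$$
This proves the first claim. Rounds that are not good contribute $o(\eta)$ to every expectation below.

Put $A=\nabla^2\mathcal L(\zeta)$. Since $\nabla u\cdot\nabla\mathcal L=0$ on $\mathcal N$, a second-order expansion of each local step gives
$$\mathbb E\,u(\theta_{k,H})-u(\bar\theta)=\frac{H\eta^2}{2B_{\rm loc}}\langle\nabla^2u(\zeta),S(A)\rangle+o(\eta). \tag{4}$$
Linearizing $\nabla\mathcal L$ at $\zeta$ gives, in a good round,
$$\theta_{k,H}-\zeta=(I-\eta A)^H(\bar\theta-\zeta)+M_k+O(\delta^2),\qquad M_k=-\eta\sum_{t<H}(I-\eta A)^{H-1-t}\xi_{k,t}.$$
The $M_k$ are independent and centered, with covariance
$$\frac{\eta^2}{B_{\rm loc}}\sum_{t<H}(I-\eta A)^{2t}S(A)+o(\eta)=\frac{H\eta^2}{B_{\rm loc}}\big(I-\psi(2\alpha A)\big)S(A)+o(\eta). \tag{5}$$
Now expand $u$ around $\bar\theta'$ and average over the workers. The linear terms cancel, so with $\bar M$ the mean of the $M_k$,
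$$u(\bar\theta')=\frac1K\sum_ku(\theta_{k,H})-\frac1{2K}\sum_k\nabla^2u(\zeta)[M_k-\bar M,M_k-\bar M]+O(\delta^3).$$
Here $\delta^3=o(\eta)$, and the covariance of $M_k-\bar M$ is $1-1/K$ times (5). Together with (4), this gives
$$\mathbb E\,u(\bar\theta')-u(\bar\theta)=\frac{H\eta^2}{2B}\big\langle\nabla^2u(\zeta),\,S(A)\big(I+(K-1)\psi(2\alpha A)\big)\big\rangle+o(\eta).$$

It remains to identify the inner product. The gradient $\nabla u$ is tangent along $\Gamma$, so the trace of $\nabla^2u$ over the tangent space $\ker A$ is $\Delta_\Gamma g$. These directions contribute $S(0)\Delta_\Gamma g$.

Let $v_i$ be orthonormal eigenvectors of $A$ for the eigenvalues $\lambda_i>0$. Differentiating $\nabla u\cdot\nabla\mathcal L=0$ twice along $v_i$ gives
$$\nabla^2u[v_i,v_i]=-\nabla^3\mathcal L[\nabla g,v_i,v_i]/(2\lambda_i).$$
The derivative formula for spectral functions gives $\nabla U\cdot\nabla g=\sum_i\kappa'(\lambda_i)\nabla^3\mathcal L[\nabla g,v_i,v_i]$. So the normal directions contribute $-S(0)\nabla U\cdot\nabla g$, which proves (3). ∎

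### C.3 Convergence of the Iterates

Fix $T$ and $\epsilon\in(0,1/2)$. If $\Gamma$ is compact, take $O=O'=\Gamma$ and skip the exit estimate.

Otherwise let $O'\ni\zeta_0$ be a smooth relatively compact domain with exit time $\tau$. The function $\phi(\zeta)=\mathbb E_\zeta e^{-\tau}$ is smooth in $O'$, solves $\mathcal A\phi=\phi$, and tends to $1$ at $\partial O'$. By Lemma C.1 we can choose $O'$ so that $\phi(\zeta_0)\le\epsilon e^{-T}$. Let $O=\{\phi<1/2\}$, whose closure is compact in $O'$.

Give each round the duration $H\eta^2$. Stop when $\Phi(\bar\theta)$ leaves $O$ or a round is not good. There are $O(1/\eta)$ rounds, so the second event has probability $o(1)$, and the errors in (3) sum to $o(1)$. Apply (3) to $e^{-t}\phi$, cut off outside a neighborhood of $\bar O$. Optional stopping gives
$$\tfrac12e^{-T}\,\mathbb P(\text{exit by time }T)\le\phi(\zeta_0)+o(1).$$
So the exit probability is at most $2\epsilon+o(1)$. The same argument bounds that of the diffusion by $2\epsilon$.

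Let $\chi\in C_c^\infty(\Gamma)$ equal $1$ on $O'$, and let $\tilde\zeta$ have generator $\chi^2\mathcal A$. Its SDE has smooth compactly supported coefficients. Hence $v(t,\zeta)=\mathbb E_\zeta\,g(\tilde\zeta(T-t))$ is smooth, and it solves $\partial_tv+\mathcal Av=0$ in $O'$. Summing (3) for $v$ shows that its expectation at the stopped iterate is $v(0,\zeta_0)+o(1)$. With the two exit bounds, this yields
$$\big|\mathbb E\,u(\theta(\eta,\alpha,T))-\mathbb E\,g(\zeta(T))\big|\le C\epsilon\sup|g|+o(1).$$
Unless it was stopped, the iterate is within $O(\delta)$ of its projection. Since $\epsilon$ and $g$ are arbitrary, Theorem 3.1 follows. ∎

## Appendix D. Proof of Theorem 3.2

**Lemma D.1 (Transversality).** Let $\mathcal M$ be a smooth manifold and let $g_1,\dots,g_k$ be smooth on $\mathcal M\times\mathbb R^d$. For almost every $(x_1,\dots,x_k)$ the following holds for all $v\in\mathcal M$. If $g_i(v;x_i)=0$ and $\nabla_xg_i(v;x_i)\ne0$ for every $i$, then the differentials $d_vg_i(v;x_i)$ are linearly independent.

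*Proof.* The points $(v,x_1,\dots,x_k)$ satisfying these conditions form a manifold. By Sard's theorem, almost every $(x_1,\dots,x_k)$ is a regular value of its projection. At a point above a regular value, every variation $(\dot x_i)$ admits a $\dot v$ with $d_vg_i\,\dot v=-\nabla_xg_i\cdot\dot x_i$ for all $i$. The right sides range over $\mathbb R^k$, so $(d_vg_i)_i$ is onto. ∎

**Proof of (a).** Let $E_\epsilon=\{\zeta\in\Gamma:\mathcal R(\zeta)\le\epsilon\}$. Choose $x$ at which the network $\zeta_0$ differs from $f^*$. The analytic function $f(\cdot\,;x)-f^*(x)$ is not identically zero on the connected manifold $\Gamma$, so $E_0$ has zero volume.

Fix a small closed ball $Q\subset\Gamma$ around $\zeta_0$ that misses $E_\epsilon$ for small $\epsilon$. Rescale time so that $\mathcal A=\Delta_\Gamma-\nabla U\cdot\nabla$. This removes the dependence on $B_{\rm loc}$. Let $q(t,\zeta)=\mathbb P_\zeta(\zeta(t)\in E_\epsilon)$ for $t>0$, and $q=0$ for $t\le0$. Then $\partial_tq=\mathcal Aq$ in $\mathbb R\times\operatorname{int}Q$.

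On $Q$, the drift $\nabla U$ is bounded uniformly in $\alpha$. A solution of a uniformly parabolic equation with bounded drift is bounded, at the top center of a cylinder, by a constant times its $L^2$ mean on that cylinder (Aronson and Serrin, 1967). Since $0\le q\le1$ and $\mu$ is invariant,
$$q(T,\zeta_0)^2\le\frac C{\mu(Q)}\sup_t\int_Qq(t,\cdot)\,d\mu\le C\,\frac{\mu(E_\epsilon)}{\mu(Q)},$$
with $C$ independent of $T$, $\alpha$ and $\epsilon$.

If $\alpha$ is bounded, (2) bounds the ratio by $C\nu(E_\epsilon)$, which tends to zero for every $K$. For $\alpha\ge1$, use the equivalent unnormalized density
$$J^{-1}\det(G+\alpha^{-1}I)^{-(K-1)/2} \tag{6}$$
with respect to volume. It is at most $J^{-K}$ and is uniformly bounded below on $Q$. So the ratio is at most $C\int_{E_\epsilon}J^{-K}d\mathrm{vol}$, which tends to zero when $K<K^*$. Theorem 3.1 transfers the bound to the iterates, because $\{\mathcal R\le\epsilon\}$ is closed.

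**Proof of (b).** As $\alpha\to\infty$, (6) increases to $J^{-K}$, so its integral tends to $\mathcal I(K)=\infty$. Its integral over any compact subset of $\Gamma$ stays bounded. The complement in $\Gamma$ of an open neighborhood of $\bar\Gamma\setminus\Gamma$ is compact.

**Proof of (c).** If $\Gamma$ is compact, every $\mathcal I(K)$ is finite. Otherwise $\Gamma$ contains points at which the least singular value $\chi$ of $\partial F$ is arbitrarily small. The second derivatives of $F$ are bounded near $Z$. By the quantitative implicit function theorem, $\Gamma$ contains a graph over a tangent ball of radius $c\chi$ at such a point, and $J\le C\chi$ on this graph. Thus $\mathcal I(K)\ge c'\chi^{\dim\Gamma-K}$. This is unbounded for $K=\dim\Gamma+1=D-n$.

**Proof of (d).** Apply Lemma D.1 on the sphere $|\theta|=\rho$ with $g_i=\langle\beta(w)-\beta^*,x\rangle$. Its $x$-gradient is $\beta(w)-\beta^*$. So almost surely *every point of $Z$ with $\beta(w)\ne\beta^*$ is regular*. Hence the continuous function $\mathcal R$ vanishes on $\bar\Gamma\setminus\Gamma$. For $K\ge K^*$, part (b) gives $\mu_{K,\alpha}(\mathcal R\ge\epsilon)\to0$, and Theorem 3.1 gives recovery. The converse is (a). ∎

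## Appendix E. Proofs of the Exact Thresholds

In both models we verify Assumption 3.1, decide when $\mathcal I(K)=\int(\det G)^{-(K-1)/2}d\nu$ is infinite, and apply Theorem 3.2.

The interpolating predictors form an affine space $\mathcal V$ of dimension $d-n$. Let $t$ be the distance from the predictor to the teacher. For $t_0>0$, the set $Z\cap\{t\ge t_0\}$ is compact and, by Appendix D, regular. So only small $t$ matters.

Let $G_0$ be the Gram matrix of $\nabla F_1,\dots,\nabla F_n$, and let $\ell$ be the distance from $\nabla F_0=\theta$ to their span. Then $\det G=\ell^2\det G_0$. Eigenvalue interlacing gives $\lambda_{\min}(G)\ge\ell^2\lambda_{\min}(G_0)/\lambda_1$. Once $\ell$ is bounded below, we may therefore work with $G_0$.

### E.1 Proof of Theorem 4.1

Let $X\in\mathbb R^{n\times d}$ be the data matrix. Almost surely all its $n\times n$ minors are nonzero. Put $e=2-2/L$ and $D_j=|\nabla_w\beta_j|^2$. The AM–GM inequality gives $D_j\ge L|\beta_j|^e$.

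The vectors $\nabla\beta_j$ are orthogonal, their span contains $\nabla F_1,\dots,\nabla F_n$, and $\langle\theta,\nabla\beta_j\rangle=L\beta_j$. Hence
$$\ell^2\ge\rho^2-\sum_{j:D_j>0}L^2\beta_j^2/D_j\ge\rho^2-N(\beta),$$
which is bounded below for small $t$.

We have $G_0=X\operatorname{diag}(D_j)X^\top$. By Cauchy–Binet, $\det G_0$ is comparable to the product of the $n$ largest $D_j$. Keeping only these $n$ columns also shows that $\lambda_{\min}(G_0)$ is at least a constant times the $n$-th largest $D_j$.

Every nonzero vector in $\ker X$ has at least $n+1$ nonzero entries. By compactness, $\beta-\beta^*$ has $n+1$ entries of size at least $ct$. At least $n-s$ of them lie outside the support of $\beta^*$. The $s$ entries of $\beta$ on the support are bounded away from zero. Therefore
$$\det G\ge ct^{e(n-s)},\qquad\lambda_{\min}(G)\ge ct^e. \tag{7}$$

By analyticity, the points of $\Gamma$ where $z$ or some weight vanishes form a null set. Elsewhere, replace $u_L$ by $\beta$ as a coordinate, and let $\varphi$ be the angle of $z$. Then
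$$d\nu=\text{const}\cdot d\beta|_{\mathcal V}\ d\varphi\prod_{l<L,\ j\le d}\frac{du_{lj}}{|u_{lj}|}. \tag{8}$$

*Convergence.* Since $|\beta_j|\rho^{1-L}\le|u_{lj}|\le\rho$, the marginal density of $\beta$ is at most $C\prod_j(1+|\log|\beta_j||)^{L-1}$. No $\beta_j$ is constant on $\mathcal V$, because deleting a column of $X$ preserves its rank. So this density lies in every $L^q$ with $q<\infty$. By Hölder's inequality, $\int t^{-b}d\nu<\infty$ for $0\le b<d-n$.

As $e<2\le d-n$, (7) proves Assumption 3.1. It also gives $\mathcal I(K)<\infty$ when $(K-1)e(n-s)/2<d-n$.

*Divergence.* Consider the points of $Z$ with $z\ne0$ at which the $u_{lj}$, $l<L$, have the same strict signs as at $\zeta_0$. All are regular. Over a fixed $\beta$, they form the product of a circle with a set that is convex in the variables $\log|u_{lj}|$. This set is nonempty exactly when $N(\beta)<\rho^2$. The projection to $\beta$ is open and has connected fibers. By the hypothesis on the segment, all these points with small $t$ lie in $\Gamma$.

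Restrict to $|\beta_j|^{1/L}\le|u_{lj}|\le(1+c_0)|\beta_j|^{1/L}$ for $l<L$. The norm constraint holds there if $c_0$ and $t$ are small. The $u$-integral in (8) is a positive constant. Also $D_j\le C|\beta_j|^e$, so $\det G\le Ct^{e(n-s)}$. Thus
$$\mathcal I(K)\ge c\int_0^{t_0}t^{\,d-n-1-(K-1)e(n-s)/2}\,dt .$$
So $\mathcal I(K)=\infty$ exactly when $(K-1)(1-1/L)(n-s)\ge d-n$. This rearranges to the stated threshold. ∎

### E.2 Proof of Theorem 4.2

Write $M=WW^\top=M^*+tY$ with $|Y|=1$. For small $t$, the quantity $\ell^2\ge|z|^2=\rho^2-\operatorname{tr}M$ is bounded below. For $c\in\mathbb R^n$ put $A_c=\sum_ic_iA_i$. Then
$$c^\top G_0c=4\operatorname{tr}(A_cM^*A_c)+4t\operatorname{tr}(A_cYA_c). \tag{9}$$
Let $\mathcal T$ be the $s$-dimensional space of symmetric matrices whose diagonal block on $\ker M^*$ vanishes. The first form in (9) has kernel $\{c:A_c\perp\mathcal T\}$. Almost surely this kernel has dimension $n-s$.

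The block of $Y$ on $\ker M^*$ is positive semidefinite. So $Y=Y_1+EE^\top$, with $Y_1\in\mathcal T$ and $E$ a square matrix on $\ker M^*$. Apply Lemma D.1 to $g_i(Y_1,E;A)=\langle Y_1+EE^\top,A\rangle$. Since $Y\ne0$ and $\langle Y,A_i\rangle=0$, every nonzero $c$ with $A_c\perp\mathcal T$ satisfies
$$\operatorname{tr}(A_cYA_c)=|A_cE|^2>0 .$$
The unit matrices $Y$ that are orthogonal to all $A_i$ and have a positive semidefinite block form a compact set, so this positivity is uniform. Taking a Schur complement in (9) gives
$$\det G\asymp t^{n-s},\qquad\lambda_{\min}(G)\ge ct .$$

The points of $Z$ with $M\succ0$ and $z\ne0$ are regular. They form a connected set, since $M$ ranges over a convex set and the fibers of $W\mapsto WW^\top$ are connected for $m>p$. By analyticity they have full measure in $\Gamma$. The Wishart change of variables shows that the marginal of $\nu$ is proportional to $(\det M)^{(m-p-1)/2}dM$ on $\{M\in\mathcal V:M\succ0,\ \operatorname{tr}M<\rho^2\}$.

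We have $\det M\le Ct^{p-r}$. The reverse inequality holds on the cone with apex $M^*$ over a small ball in $\mathcal V$ around the initial matrix. Assumption 3.1 follows from $d-n\ge2$. Furthermore, $\mathcal I(K)=\infty$ exactly when
$$\tfrac12(K-1)(n-s)\ge d-n+\tfrac12(p-r)(m-p-1).$$
Since $d-s=(p-r)(p-r+1)/2$, this is $(K+1)(n-s)\ge(p-r)(m-r)$. ∎

## Appendix F. Proof of Theorem 4.3

Let $X_\ell(\omega)\in\mathbb R^{n\times m}$ be the matrix of layer-$\ell$ training features, and let $\tau_\ell$ be its $n$-th singular value.

### F.1 Interpolants of Low Rank

The first lemma is a form of the identification principle of Sontag (2002).

**Lemma F.1.** Let $g$ be analytic on $\mathbb R^q\times\mathbb R^d$. Almost surely, every $g(v;\cdot)$ that vanishes at $q+1$ of the training inputs vanishes identically.

*Proof.* Suppose $g(v;\cdot)\not\equiv0$. At each of its zeros $x_i$, some $x$-derivative $g_i$ of $g$, possibly of order zero, vanishes and has a nonzero $x$-gradient. Apply Lemma D.1 to each of the countably many choices of indices and derivatives. It would give $q+1$ independent vectors in $\mathbb R^q$, which is impossible. ∎

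**Lemma F.2.** Put $r=s+1$. Almost surely, for every $m$ and $\gamma$, each interpolant whose gradients $\nabla_wf(w;x_i)$ span at most $r$ dimensions equals $f^*$.

*Proof.* Rescaling $a$ does not change ranks, so let $\gamma=1$. Almost surely $\nabla f^*(x_i)\neq0$ for all $i$. At an index with $\nabla_xf(w;x_i)=0$, the residual $f-f^*$ therefore has a nonzero $x$-gradient. By Lemma D.1, the parameter gradients at all such indices are independent, so there are at most $r$ of them. The set $I$ of remaining indices has size at least $n-r\ge P(r+1)+1$.

Let $\delta_i^\ell$ be the gradient of $f(w;x_i)$ with respect to the preactivations of layer $\ell$. It is nonzero for $i\in I$, because $\nabla_xf(w;x_i)$ is a linear image of it. The gradient with respect to $W^{\ell+1}$ is $\delta_i^{\ell+1}h^\ell(x_i)^\top$. Multiply on the left by a vector that is orthogonal to none of the $\delta_i^{\ell+1}$, $i\in I$. This shows that $\{h^\ell(x_i)\}_{i\in I}$ spans at most $r$ dimensions for $\ell<L$. For $\ell=L$, the gradient with respect to $a$ gives the same bound.

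In each layer, choose at most $r$ neurons whose values on $I$ span those of the whole layer. We show by induction that they span the layer as functions on $\mathbb R^d$. Suppose that this holds below layer $\ell$. Any neuron of layer $\ell$ agrees on $I$ with a linear combination of the chosen ones. The difference is computed by a network of depth $\ell$ and width $r+1$. It vanishes on $I$, so it vanishes identically by Lemma F.1.

Thus $f$ is computed by a network of width $r$. Applying Lemma F.1 to such networks minus $f^*$ gives $f\equiv f^*$. ∎

### F.2 Wide Layers Are Rarely Degenerate

**Lemma F.3.** There is a deterministic $c_0>0$, independent of $m$, such that almost surely, for every $m\ge n$ and $\epsilon\le1$,
$$\operatorname{Leb}\{|\omega|\le\rho:\tau_L\le\epsilon\}\le C\epsilon^{c_0m}.$$
The constant $C$ may depend on $m$ and on the data.

*Proof.* Enlarge the domain so that the parameters of each layer range over a ball of radius $\rho$. Since $\sigma(0)=0$ and $\sigma$ is locally Lipschitz, the norms $|h^\ell(x_i)|$ are bounded independently of $m$.

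Consider the $n\times n$ determinants
$$\Delta_1=\det[\sigma(w_k\cdot x_i+b_k)],\qquad\Delta_2=\det[\sigma(Y_{ik})],$$
as analytic functions of $(x,w,b)$ and of $Y$. The first is not identically zero, because ridge functions of a nonpolynomial activation have dense span (Leshno et al., 1993). The second is nonzero at a multiple of the identity.

A nonzero analytic function has an integrable negative power on each compact set (Atiyah, 1970). Fix $\vartheta>0$, independent of $m$, such that $|\Delta_1|^{-\vartheta}$ and $|\Delta_2|^{-\vartheta}$ are integrable on the bounded ranges used below. By Fubini's theorem, $|\Delta_1|^{-\vartheta}$ is almost surely integrable in $(w,b)$.

Let $V_\ell(\epsilon)$ be the measure of $\{\tau_\ell\le\epsilon\}$. To bound it, let each neuron of layer $\ell$ range independently over a ball of radius $\rho$, and form $\lfloor m/n\rfloor$ groups of $n$ neurons. If $\tau_\ell\le\epsilon$, every group has determinant $O(\epsilon)$. Markov's inequality gives $V_1(\epsilon)\le C\epsilon^{\vartheta\lfloor m/n\rfloor}$.

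For $\ell>1$, fix earlier layers with $\tau_{\ell-1}\ge\tau$. The $n$ preactivations of one neuron then have density at most $C\tau^{-n}$, on a bounded set independent of $m$. So one group has determinant $O(\epsilon)$ on a set of measure at most $C\tau^{-n^2}\epsilon^\vartheta$. Taking $\tau=\epsilon^{\vartheta/(2n^2)}$ gives
$$V_\ell(\epsilon)\le CV_{\ell-1}\big(\epsilon^{\vartheta/(2n^2)}\big)+C\epsilon^{\vartheta\lfloor m/n\rfloor/2}.$$
Induction on $\ell$ completes the proof. ∎

Let $\Omega=\{|\omega|<\rho:\tau_L>0\}$. Since $\tau_L$ is Lipschitz, Lemma F.3 shows that its zero set has codimension at least two when $c_0m\ge2$. So $\Omega$ is connected. Define
$$\varrho(\omega)^2=\rho^2-|\omega|^2-|X_L^+y|^2/\gamma^2,\qquad\Omega_\gamma=\{\omega\in\Omega:\varrho(\omega)^2>0\}.$$
Every compact subset of $\Omega$ lies in $\Omega_\gamma$ for large $\gamma$.

The points of $Z$ over $\omega\in\Omega_\gamma$ have $a=X_L^+y/\gamma+a_\perp$, where $a_\perp\in\ker X_L$ and $|a_\perp|^2+|z|^2=\varrho^2$. They form a connected sphere. With $\varphi$ the angle of $z$,
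$$d\nu=\gamma^{-n}\det(X_LX_L^\top)^{-1/2}\,d\omega\,da_\perp\,d\varphi,\qquad J\ge\gamma^n\det(X_LX_L^\top)^{1/2}\varrho . \tag{10}$$
The inequality follows by keeping only the $(a,z)$ columns of $\partial F$.

These points are therefore regular, and $\Gamma$ contains all those over the component of $\omega_0$ in $\Omega_\gamma$. Conversely, almost all of $\Gamma$ lies over $\Omega_\gamma$, because the analytic function $|z|^2\det(X_LX_L^\top)$ is nonzero at $\zeta_0$.

### F.3 Too Few Workers

By (10),
$$\mathcal I(K)\le C\int_{\Omega_\gamma}\tau_L^{-nK}\varrho^{\,m-n-K+1}\,d\omega .$$
By Lemma F.3, this is finite when $nK<c_0m$ and $K\le m-n+1$. So it is finite for all $K\le cm$, with a suitable $c>0$ and all large $m$.

Take $m_0\ge3/c$. Since $\lambda_{n+1}^{-1}\le CJ^{-2}$, the bound $\mathcal I(3)<\infty$ proves Assumption 3.1. Theorem 3.2(a) now proves part (b).

For isotropic noise, the equilibrium of SGD is proportional to $\nu$. Since $\Omega$ is connected, each of its points lies in the component of $\omega_0$ in $\Omega_\gamma$ for large $\gamma$. By (10) and dominated convergence, the law of $(\omega,a_\perp)$ converges in total variation as $\gamma\to\infty$. The limit has density proportional to $\det(X_LX_L^\top)^{-1/2}$ on $|\omega|^2+|a_\perp|^2<\rho^2$.

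Lemma F.3 for $n+1$ inputs shows that, for almost every $\omega$, the last-layer neurons span at least $n+1$ dimensions as functions. So $a_\perp^\top h^L\not\equiv0$ almost everywhere. The predictor is $(X_L^+y+\gamma a_\perp)^\top h^L$, and its test loss tends to infinity in probability.

### F.4 Enough Workers

We first bound from below the mass of interpolants that nearly have rank $s$.

Embed the teacher in the student, and call the other neurons *extra*. Write $\omega=(\omega',V)$, where $V$ collects the weights between extra neurons. If $L=1$, there is no $V$. Then $\dim\omega'=O(m)$. Let $\omega'_*$ and $a^*$ denote the teacher's parameters padded with zeros.

For every $V$, at $(\omega'_*,V,a^*/\gamma)$ all extra neurons have zero output and zero backpropagated gradient. Only the teacher's parameters can have nonzero derivatives, so the Jacobian of the training predictions has rank at most $s$.

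**A curve of full-rank features.** Let $v$ be a direction in $\omega'$ that changes only incoming weights and biases of extra neurons. Along $\omega(t)=(\omega'_*+tv,V)$ the teacher's neurons do not change, so $X_La^*=y$.

At width $m^*+n$, the extra neurons can form any network of width $n$. By Lemma F.3, $\det(X_LX_L^\top)$ is then a nonzero analytic function of $(t,v,V,x_1,\dots,x_n)$. Let $q$ be the least degree in $t$ with a nonzero Taylor coefficient. Almost surely this coefficient is a nonzero function of $(v,V)$. Padding with zeros shows that, at every larger width, the least such degree is at most $q$.

Choose $(v,V)$ with small $V$ at which the leading coefficient is nonzero. We obtain a small closed ball $\mathcal B$ with $|(\omega'_*,V)|<\rho$ for $V\in\mathcal B$, and
$$\tau_L(\omega(t))\ge c't^{q/2}\qquad(V\in\mathcal B,\ 0<t\le t_0).$$
The exponent $q$ is deterministic and independent of $m$.

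**A tube around the curve.** Let
$$\mathcal T_t=\{(\omega',V):|\omega'-\omega'_*-tv|\le t^{q+1},\ V\in\mathcal B\}.$$
After decreasing $t_0$, on $\mathcal T_t$ we have $\tau_L\ge c't^{q/2}/2$ and $|X_La^*-y|=O(t^{q+1})$. So some solution of $X_L\tilde a=y$ lies within $O(t)$ of $a^*$. In particular, $|X_L^+y|$ is bounded.

The connected set $\bigcup_{0<t\le t_0}\mathcal T_t$ therefore lies in $\Omega_\gamma$ for large $\gamma$. So does a path in $\Omega$ joining it to $\omega_0$. Fix such a $\gamma$. All points of $Z$ over the tube then belong to $\Gamma$.

Let $E_t$ consist of the points over $\mathcal T_t$ with $|a-a^*/\gamma|\le C't$, for a large constant $C'$. By (10),
$$\nu(E_t)\ge c''t^{(q+1)\dim\omega'+m-n}\ge c''t^{C_1m},$$
where $C_1$ is deterministic and independent of $m$. On $E_t$, the matrix $\partial F$ is within $O(t)$ of a matrix of rank at most $s+1$, the additional row being $\nabla F_0$. Hence $\lambda_{s+2}=O(t^2)$ there.

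**Concentration.** Take $t=\alpha^{-1/2}$. On $E_t$ we have $\det(I+\alpha G)=O(\alpha^{s+1})$. On $\{\lambda_{s+2}\ge\delta\}$ we have $\det(I+\alpha G)\ge(\alpha\delta)^{s+2}$. Since $\nu(\Gamma)<\infty$, (2) gives
$$\mu_{K,\alpha}(\lambda_{s+2}\ge\delta)\le C_\delta\,\alpha^{(C_1m-K+1)/2}.$$
If $K>C_1m+1$, this tends to zero for every $\delta>0$.

By Lemma F.2, $\lambda_{s+2}$ is positive on the compact set $Z\cap\{\mathcal R\ge\epsilon\}$, so it is at least some $\delta>0$ there. Hence $\mu_{K,\alpha}(\mathcal R\ge\epsilon)\to0$. Theorem 3.1 gives part (a) with $C=C_1+2$. ∎
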